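# Sharp Bounds and Efficient Inference for Comparing Entire Survival Curves Without Target Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A prognostic model must often be chosen for a population whose survival outcomes have not yet been observed. Choi, Kim and Kim (2026) obtained the sharp identified set for the Brier-risk difference at one horizon under bounded shifts in conditional log-odds. Their confidence envelopes require correct working models and a finite sensitivity grid. We extend the identified set to Brier risks integrated against any weight on horizons, and we remove both inferential requirements. Integrating the single-horizon bounds is not sharp: when the predicted curves cross $k$ times, it can inflate the width by a factor approaching $k+1$. We give the exact correction. Although the correction involves a nonsmooth integrand, the endpoints are differentiable at every strictly decreasing source curve, for all predictors, if and only if the weight has at most one atom. For such weights we obtain nonparametrically efficient estimators without a margin condition. For every weight we obtain envelopes that hold over a continuum of sensitivity values and remain valid under a wrong outcome model, provided the transport and censoring weights are accurate.

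## 1. Introduction

A survival model supplies a curve for each patient, and its accuracy is commonly summarized by a Brier score integrated over follow-up. A hospital choosing between two models before local outcomes mature must borrow outcomes from a source population and allow for differences between the populations.

Steingrimsson et al. (2024) studied such differences through an exponential tilt. Choi, Kim and Kim (2026), henceforth CKK, let the log-odds shift vary across patients and derived the sharp identified set for the Brier-risk contrast at a fixed horizon. As in Guerdan et al. (2024), bounding the contrast directly is tighter than subtracting separate bounds. The main inferential theorem of CKK assumes correct logistic and Cox models and a finite grid, and they leave nuisance-robust inference open. Komiyama and Matsuda (2026) bound integrated Brier differences when the ambiguity comes from dependent censoring, using the fact that one event time is shared across horizons. Their endpoints are means of observable quantities. Under population shift, the endpoints are nonlinear functionals of an unknown conditional survival curve.

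Two difficulties arise beyond a single horizon. The least favorable probabilities at different horizons need not form a nonincreasing curve. Enforcing monotonicity gives a linear program for each patient profile, and general inference for such programs relies on margin or uniqueness conditions, or on smoothing (Ben-Michael, 2025; Khandamiryan and Semenova, 2026).

We make three contributions. First, we give the sharp identified set for every weight on horizons, with Theorem 1 of CKK as the point-mass case, and determine when and by how much it improves on integrating their bounds. Second, we characterize the weights for which the endpoints are always differentiable. Third, we construct simultaneous envelopes that are valid for every weight and efficient in the differentiable case, without parametric nuisance models.

Several ideas are borrowed. For one profile, our optimization is an upper expectation over a probability box, which has known random-set and Choquet representations (Utkin and Destercke, 2009; Troffaes and Destercke, 2011). We rearrange these around a measure determined by the predictions alone, a one-directional variant of the excursion coupling of Juillet (2019). That form is what yields the comparison, differentiability and inference results. The principle that estimated bounds can stay conservative under a wrong outcome model comes from Dorn, Guo and Kallus (2025) and Ji, Lei and Spector (2023). Baitairian et al. (2026) develop it for confounded survival outcomes.

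## 2. Methods

### 2.1. Setting and estimand

A *survival curve* is a nonincreasing, right-continuous function $m:[0,\tau]\to[0,1]$ with $m(0)=1$. A deployment summary $Z$, taking values in a standard Borel space, determines two locked survival curves: the reference $q_0(\cdot,Z)$ and the candidate $q_1(\cdot,Z)$. The summary may be the full covariate vector. Let $T^*$ be the event time, and let $m_S(\cdot,z)$ and $m_T(\cdot,z)$ be its conditional survival curves in the source and target. Only $Z$ is observed in the target.

For a probability measure $w$ on $(0,\tau]$, define

$$R_T(q)=E_T\int\{\mathbf 1(T^*>t)-q(t,Z)\}^2\,w(dt),\qquad \Delta R_T=R_T(q_1)-R_T(q_0).$$

A point mass $w=\delta_\tau$ gives the estimand of CKK, and a uniform $w$ gives the integrated Brier score. Put $a=q_1^2-q_0^2$, $b=q_1-q_0$ and $\sigma_z(dt)=-2b(t,z)\,w(dt)$. Then

$$\Delta R_T=E_T\Big\{\int a\,dw+\int m_T\,d\sigma_Z\Big\}.\tag{1}$$

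We write $\sigma_z=\sigma_z^+-\sigma_z^-$ for the Jordan decomposition, and omit $z$ when it is fixed.

### 2.2. Sensitivity model

Let

$$g_c(u)=\operatorname{expit}(\operatorname{logit}u+c)=\frac{e^cu}{1+(e^c-1)u}.$$

The sensitivity parameter is $\theta=(\eta,\gamma)$, where $\gamma\ge0$ and $|\eta|+\gamma\le\Gamma$ for a fixed $\Gamma$. Set $g_\pm=g_{\eta\pm\gamma}$ and $m_\pm=g_\pm(m_S)$. The class $\mathcal M_\theta$ consists of all conditional survival curves satisfying

$$m_-(t,z)\le m_T(t,z)\le m_+(t,z),\qquad 0\le t\le\tau.$$

With $\eta=0$, this is the restriction of CKK at each horizon. A nonzero $\eta$ adds a shift common to all patients.

### 2.3. Sharp identification of the integrated contrast

Let $h(x)=\sigma((0,x))$. For almost every level $y$, the path $h$ crosses $y$ finitely often, alternately downward and upward. Call $(s,t)$ an *excursion at level $y$* if $s$ is a downward crossing and $t$ is the next crossing. Define a measure on pairs $s<t$ by

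$$\pi_z(E)=\int\#\{\text{excursions at level }y\text{ that belong to }E\}\,dy .$$

Its first and second marginals are dominated by $\sigma^-$ and $\sigma^+$, respectively (Appendix A.1). For discrete $w$, one pass computes $\pi$: each unit of positive mass is matched to the most recent unmatched negative mass. The measure does not depend on the source law or on $\theta$.

For a survival curve $m$, put $d_m(s,t)=g_+\{m(t)\}-g_-\{m(s)\}$ and

$$\Phi_\theta(m;z)=\int a\,dw+\int g_+(m)\,d\sigma^+-\int g_-(m)\,d\sigma^--\int (d_m)_+\,d\pi .\tag{2}$$

**Theorem 1 (Sharp identified set for any weight).** For every $w$, every pair of predictors and every source law, the identified set of $\Delta R_T$ under $\mathcal M_\theta$ is $[L_\theta,U_\theta]$, where

$$U_\theta=E_T\,\Phi_\theta\{m_S(\cdot,Z);Z\},$$

and $-L_\theta$ is the same expression with $q_0$ and $q_1$ exchanged. Every point of the interval is attained by a proper event-time law.

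The first three terms of (2) integrate the single-horizon upper bound. The last term corrects for the fact that a survival curve cannot rise. If $w=\delta_\tau$, then $\pi=0$, and setting $\eta=0$ recovers Theorem 1 of CKK. The proof is in Appendix A.1.

**Remark (limited heterogeneity).** Suppose the log-odds shift is bounded in absolute value by $\Gamma$ and varies by at most $2\gamma$ over profiles and horizons. This class is the union of the $\mathcal M_{(\eta,\gamma)}$ over $|\eta|\le\Gamma-\gamma$. The endpoints are continuous in $\eta$, so its sharp set is $[\min_\eta L_\theta,\max_\eta U_\theta]$. Moving $\gamma$ from $0$ to $\Gamma$ interpolates between constant tilts and the profile-varying class of CKK.

### 2.4. Whole-curve versus horizon-by-horizon identification

Let $W=U_\theta-L_\theta$. Integrating the single-horizon bounds gives an interval of width

$$W_{\rm hor}=E_T\int(m_+-m_-)\,d|\sigma_Z|.$$

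We say that the predictors *cross at most $k$ times* at $z$ if there are $0=v_0<\dots<v_{k+1}=\tau+1$ such that $\sigma_z$ has one sign on each $[v_i,v_{i+1})$. Step-function predictors with $k$ jump times between them have this property.

**Proposition 1 (Cost of treating horizons separately).** We have $W\le W_{\rm hor}$. The inequality is strict exactly when

$$\{(z,s,t):s<t,\ \ b(s,z)b(t,z)<0,\ \ m_+(t,z)>m_-(s,z)\}$$

has positive $P_T\otimes w\otimes w$ measure. If the predictors cross at most $k$ times at every $z$, then

$$W_{\rm hor}\le(k+1)W.$$

For every $k$ and $\gamma>0$, the constant $k+1$ is best possible, even for uniform $w$.

The condition $m_+(t,z)>m_-(s,z)$ says that the source log-odds at $s$ and $t$ are finite and differ by less than $2\gamma$. The proof is in Appendix A.2.

### 2.5. Curvature and differentiability of the endpoints

Fix $z$. For a survival curve $m$, restrict $\pi$ to $\{d_m>0\}$. Subtract the first marginal of this restriction from $\sigma^-$ and the second from $\sigma^+$. This leaves nonnegative measures $\nu_m^-$ and $\nu_m^+$. Define

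$$\mu_\theta(m)=g_+'(m)\,\nu_m^+-g_-'(m)\,\nu_m^- .$$

For two survival curves, write $\|\hat m-m\|_w=\sup_{t\in\operatorname{supp}w}|\hat m(t)-m(t)|$ and

$$\operatorname{Rem}_\theta=\Phi_\theta(\hat m)+\int(m-\hat m)\,d\mu_\theta(\hat m)-\Phi_\theta(m).$$

Let $w^\circ$ be the atomless part of $w$. Our quantitative bounds use the condition

$$w^\circ((s,t])\le M\{m(s)-m(t)\}\qquad\text{for all }s<t.\tag{3}$$

It is vacuous for $w=\delta_\tau$. For a uniform weight on an interval, it holds when the event density is bounded below on that interval.

**Theorem 2 (Curvature and a differentiability dichotomy).**

(i) For every $w$ and $|\eta|\le\gamma$,

$$\operatorname{Rem}_\theta\ge\{1-e^{-(\gamma-|\eta|)}\}\int(m-\hat m)^2\,d|\mu_\theta(\hat m)|.$$

(ii) Suppose $w$ has at most one atom. Then $\Phi_\theta$ is Fréchet differentiable in $\|\cdot\|_w$ at every strictly decreasing $m$, with derivative $\mu_\theta(m)$. If the predictors cross at most $k$ times and either $m$ or $\hat m$ satisfies (3), then

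$$|\operatorname{Rem}_\theta|\le C\|\hat m-m\|_w^2,\qquad \|\mu_\theta(\hat m)-\mu_\theta(m)\|_{\rm TV}\le C\|\hat m-m\|_w,$$

where $C$ depends only on $(\Gamma,k,M)$.

(iii) Suppose $w$ has at least two atoms and $\gamma>0$. Then there are predictors and a log-logistic source law at which $U_\theta$ is not differentiable along the log-logistic family.

In case (iii), no regular estimator exists at that law (Hirano and Porter, 2012). Thus a single horizon and a continuum of horizons are both regular, while a finite grid of horizons need not be. Part (ii) does not assume that ties $d_m=0$ are rare; it derives this from the nesting of excursions. The proof is in Appendix A.3.

### 2.6. Estimation from censored source data

A source observation is $O=(H,\tilde T,\Delta)$, where $\tilde T=\min(T^*,C^*)$, $\Delta=\mathbf 1(T^*\le C^*)$, and $H$ contains $Z$. Define

$$V(t\mid H)=P_S(T^*>t\mid H),\qquad G(t\mid H)=P_S(C^*\ge t\mid H),\qquad r=dP_T^Z/dP_S^Z.$$

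Estimates $\hat m,\hat V,\hat G,\hat r$ of $m_S,V,G,r$ are fitted by any method on an independent training sample. We require $\hat m$ and $\hat V$ to be survival curves, $\hat G\le1$ to be nonincreasing, and $\hat r\ge0$. When $H=Z$, one may take $\hat m=\hat V$.

We use the standard augmented censoring transformation (Rubin and van der Laan, 2007; Westling et al., 2024), suppressing $H$:

$$\hat Y_t=\hat V(t)\left[1-\frac{\Delta\,\mathbf 1(\tilde T\le t)}{\hat V(\tilde T)\hat G(\tilde T)}+\int_{(0,t\wedge\tilde T]}\frac{d(1/\hat V)}{\hat G}\right].$$

Let $\hat\mu_\theta=\mu_\theta\{\hat m(\cdot,Z)\}$, and set

$$\hat f^T_\theta=\Phi_\theta\{\hat m(\cdot,Z);Z\},\qquad \hat f_\theta^S=\hat r(Z)\int\{\hat Y_t-\hat m(t,Z)\}\,\hat\mu_\theta(dt).$$

With $\mathbb P_T$ and $\mathbb P_S$ the empirical measures of the evaluation samples, the estimator is

$$\hat U_\theta=\mathbb P_T\hat f_\theta^T+\mathbb P_S\hat f^S_\theta .$$

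Exchanging the predictors gives $-\hat L_\theta$.

### 2.7. Simultaneous inference over a continuum of sensitivity values

Let $\Theta$ be any subset of $\{\gamma\ge0,\ |\eta|+\gamma\le\Gamma\}$. Let $j$ index a value $\theta\in\Theta$ together with an ordering of the predictors, so that both endpoints are included. Let $s_j^2$ be the variance of the corresponding estimator given the training sample, and $\hat s_j^2$ its empirical version. With independent random signs $\xi_{p,i}$, form

$$M^*=\sup_j\frac1{\hat s_j}\left|\sum_{p\in\{S,T\}}\frac1{n_p}\sum_{i=1}^{n_p}\xi_{p,i}\big(\hat f^p_{j,i}-\mathbb P_p\hat f^p_j\big)\right|.$$

Let $\hat c$ be its conditional $(1-\alpha)$ quantile. The envelope is

$$\underline L_\theta=\hat L_\theta-\hat c\,\hat s_{L,\theta},\qquad \overline U_\theta=\hat U_\theta+\hat c\,\hat s_{U,\theta}.$$

Given the training sample, define the errors

$$e_m^2=E_S\|\hat m-m_S\|_w^2,\qquad e_r^2=E_S(\hat r-r)^2,\qquad \chi^2=E_S\frac{(\hat r-r)^2}{r},$$

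$$e_G=E_S\sup_{t\le\tau}\left|\int_{(0,t]}\Big(\frac G{\hat G}-1\Big)\,d\Big(\frac V{\hat V}\Big)\right|,\qquad D=\inf_j E_T\int(\hat m-m_S)^2\,d|\hat\mu_j|,$$

with $0/0=0$. We use the following conditions.

- **(A1)** The evaluation samples are independent and each is i.i.d. With $n=n_S+n_T$, the ratio $n_T/n$ converges to a point of $(0,1)$. In the source, $T^*\perp C^*\mid H$.
- **(A2)** $V(\tau\mid H)$, $G(\tau\mid H)$ and their estimates are at least $\epsilon_0>0$. Both $r$ and $\hat r$ are at most $B_0<\infty$.
- **(A3)** With probability tending to one, $\inf_j ns_j^2$ exceeds a fixed positive constant.
- **(A4)** The weight has at most one atom. For constants $k$ and $M$ and every $z$, the predictors cross at most $k$ times and $m_S(\cdot,z)$ satisfies (3).

**Theorem 3 (Valid and efficient simultaneous inference).** Assume (A1)–(A3).

(i) *Validity for every weight.* Suppose either

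- (a) $\gamma\ge|\eta|$ on $\Theta$ and $e_re_m+e_G=o_p(n^{-1/2})$; or
- (b) $\inf_\Theta(\gamma-|\eta|)>0$ and $\chi^2+e_G=o_p(n^{-1/2}+D)$.

Then

$$P\{\underline L_\theta\le L_\theta,\ U_\theta\le\overline U_\theta\ \text{ for all }\theta\in\Theta\}\ge1-\alpha+o(1).\tag{4}$$

(ii) *Efficiency.* Let $\Theta$ be arbitrary. Assume (A4), $e_m^2+e_re_m+e_G=o_p(n^{-1/2})$, $e_r=o_p(1)$, and $E_S\sup_t(|\hat V-V|+|\hat G-G|)^2=o_p(1)$. Let $f^T_\theta$ and $f^S_\theta$ denote the functions of Section 2.6 at the true nuisances. Then, uniformly in $\theta$,

$$\hat U_\theta-U_\theta=(\mathbb P_T-P_T)f^T_\theta+(\mathbb P_S-P_S)f^S_\theta+o_p(n^{-1/2}),\tag{5}$$

and likewise for $\hat L_\theta$. The centered functions in (5) are the efficient influence functions in the nonparametric model. The probability that every endpoint lies within $\hat c\hat s_j$ of its estimate tends to $1-\alpha$. In particular (4) holds, and the envelope is uniformly within $O_p(n^{-1/2})$ of the sharp set.

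The proof is in Appendix A.4. Part (i) does not require the outcome estimate to converge to anything. Under (b), if the outcome model is wrong in the sense that $D$ stays away from zero, it suffices that $\chi^2$ and $E_S\sup_t|\hat G-G|$ tend to zero, at any rate.

The term $e_G$ is bounded by a constant times the mean product of the uniform error of $\hat G$ and the $L_1$ error of the event hazard. Rates faster than $n^{-1/4}$ for each nuisance, in these norms, therefore suffice for (ii). Expansion (5) can be applied fold by fold, so cross-fitting recovers the observations used for training.

Because (4) covers a continuum, $\sup\{\gamma:(0,\gamma)\in\Theta,\ \overline U_{(0,\gamma)}<0\}$ is a lower confidence bound for the candidate robustness value of CKK.

## 3. Numerical Illustration

Take one profile and two equally weighted horizons $s<t$. Let the values at these horizons be $q_0=(0.80,0.80)$, $q_1=(0.85,0.70)$ and $m_S=(0.52,0.50)$, with $\eta=0$ and $e^\gamma=1.5$. Then

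$$\Delta R_T=-0.03375-0.05\,m_T(s)+0.10\,m_T(t).$$

Integrating the single-horizon bounds gives $[-0.0247,+0.0053]$, which is inconclusive. Its upper end uses $m_T(s)=0.419$ and $m_T(t)=0.600$, an increasing curve. Here $\pi=0.05\,\delta_{(s,t)}$, so the correction in (2) is $0.0090$. The sharp set is $[-0.0247,-0.00375]$, and the candidate is better under every admissible law.

## 4. Discussion

The sensitivity assumption of CKK supports sharp comparison of entire survival curves, and inference needs neither parametric working models nor a sensitivity grid. Theorem 3 also strengthens the fixed-horizon case, where (A4) holds automatically. Their supplementary one-step estimator retains a correct Cox censoring model. Theorem 3 drops that model and shows that outcome misspecification pushes the bounds outward.

The procedure does need a density-ratio estimate and sample splitting, which their plug-in estimator avoids. The identification gain is small when the horizons at which the predictors are oppositely ordered are mostly far apart on the log-odds scale, relative to $\gamma$. Our coverage statements are asymptotic. We have run no simulations, and we do not resolve the undercoverage that CKK report for small, heavily censored samples.

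## Appendix A. Proofs

Throughout, $C$ denotes a constant that may change between occurrences. We use $|\sigma|\le2w$, $e^{-\Gamma}\le g_\pm'\le e^\Gamma$ and $|g_\pm''|\le C$.

### A.1. Proof of Theorem 1 (Sharp identified set)

**Step 1 (Excursions).** Fix $z$. The function $h$ is left-continuous, has bounded variation, and has derivative $\sigma$. The coarea formula (Ambrosio, Fusco and Pallara, 2000, Theorem 3.40) states that $\mathbf 1(h>y)$ has bounded variation for almost every $y$, and that $\sigma$ and $|\sigma|$ are the integrals over $y$ of its derivative and its variation measure.

For such $y$, the indicator agrees almost everywhere with a left-continuous step function $h_y$ that has finitely many jumps. These jumps are the crossings of Section 2.3. Consequently, $\sigma^+(E)$ is the integral over $y$ of the number of upward jumps in $E$, and $\sigma^-(E)$ is the same for downward jumps. This gives the marginal bounds for $\pi$. Left-continuity gives, at every $x$,

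$$h(x)>y\Rightarrow h_y(x)=1,\qquad h(x)<y\Rightarrow h_y(x)=0,\qquad h_{y'}\le h_y\ \ (y<y').\tag{6}$$

**Step 2 (The supremum over a window).** Let $0\le A\le B$ and $\bar h=\sup_{[A,B]}h$. An upward jump of $h_y$ in $[A,B)$ either is the first jump there or ends an excursion with $A\le s<t<B$. By (6), for $y\notin\{h(A),\bar h\}$, there is a first jump and it is upward exactly when $h(A)<y<\bar h$. Integrating over $y$ gives

$$\bar h-h(A)=\sigma^+([A,B))-\pi\{A\le s<t<B\},$$

or equivalently

$$\bar h=\sigma^+((0,B))-\sigma^-((0,A))-\pi\{A\le s<t<B\}.\tag{7}$$

By left-continuity, $\bar h$ is a supremum over $A$ and the rationals in $[A,B]$, so it is jointly measurable in $(A,B,z)$. The sets $\{A\le s<t<B\}$ are closed under intersection and generate the Borel sets. Hence the counting identity above also establishes the measurability in $y$ and $z$ needed to define $\pi_z$.

**Step 3 (The supremum is attained).** Choose a monotone sequence $x_i\to x$ in $[A,B]$ with $h(x_i)\to\bar h$. If it is nondecreasing, then $h(x)=\bar h$. Otherwise we may take it strictly decreasing, and $\bar h=h(x)+\sigma\{x\}$.

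If $\sigma\{x\}\le0$, then $x$ is a maximizer. If $\sigma\{x\}>0$, then $b(x)<0$. Right-continuity of $b$ makes $\sigma$ nonnegative on a right neighborhood of $x$, so $h(x_i)\ge\bar h$ for large $i$.

The set of maximizers is closed under increasing limits, so it has a largest element $x^*$. This element is measurable: for $v\le B$, we have $x^*\ge v$ exactly when the maximum over $[A\vee v,B]$ equals $\bar h$.

**Step 4 (Quantile representation).** For a survival curve $m$ and $u\in(0,1)$, let $Q_m(u)=\inf\{t\le\tau:m(t)\le u\}$, with value $\tau+1$ if the set is empty. For $t\le\tau$, we have $Q_m(u)>t$ exactly when $m(t)>u$. Therefore

$$\int m\,d\sigma=\int_0^1h\{Q_m(u)\}\,du.$$

Put $A(u)=Q_{m_-}(u)$ and $B(u)=Q_{m_+}(u)$. Every admissible $m$ satisfies $A\le Q_m\le B$. Conversely, for uniform $u$, the event time $x^*(u)\in[A(u),B(u)]$ has a survival curve between $m_-$ and $m_+$. Thus

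$$\max_m\int m\,d\sigma=\int_0^1\max_{[A(u),B(u)]}h\;du,\tag{8}$$

and the maximizing law is measurable in $z$.

Now integrate (7) over $u$. The set $\{u:t<B(u)\}$ has length $m_+(t)$, and $\{u:s<A(u)\}$ has length $m_-(s)$. The set $\{u:A(u)\le s,\ t<B(u)\}$ has length $\{m_+(t)-m_-(s)\}_+$. Together with (1), this proves the formula for $U_\theta$ and its attainment.

Exchanging the predictors gives $L_\theta$. Mixtures of the two extremal laws are admissible and attain every intermediate value. All these laws are compatible with the data, because target outcomes are unobserved. ∎

### A.2. Proof of Proposition 1 (Cost of treating horizons separately)

Apply (8) to $\sigma$ and $-\sigma$, and use Fubini's theorem. This gives

$$W=E_T\int_0^1\Big(\max_{[A,B]}h-\min_{[A,B]}h\Big)du,\qquad W_{\rm hor}=E_T\int_0^1|\sigma|([A,B))\,du.$$

The first integrand equals $|\sigma([x,x'))|$ for some $A\le x\le x'\le B$. It is therefore at most the second, with equality exactly when $\sigma$ has one sign on $[A,B)$. Moreover,

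$$\int_0^1\sigma^-([A,B))\,\sigma^+([A,B))\,du=\iint\{m_+(s\vee t)-m_-(s\wedge t)\}_+\,\sigma^-(ds)\,\sigma^+(dt).$$

This proves the strictness criterion.

With at most $k$ crossings, $[A,B)$ splits into at most $k+1$ intervals on which $\sigma$ has one sign. The $|\sigma|$-mass of each is an absolute increment of $h$ within $[A,B]$. Hence $W_{\rm hor}\le(k+1)W$.

For optimality, take one profile, uniform $w$, and $m_S(t)=e^{-t}$. Let $b$ alternate between $\beta$ and $-\beta$ on $k+1$ adjacent intervals $[x,x+\ell)$, starting at $\tau/2$, and vanish elsewhere. For small $\beta>0$, this $b$ is a difference of two survival curves.

On windows containing all these intervals, the ratio of the two integrands is $k+1$. As $\ell\to0$, the $u$-measure of such windows tends to $m_+(\tau/2)-m_-(\tau/2)>0$. The other windows meeting the intervals have $u$-measure $O(\ell)$, and their integrands are no larger. Thus $W_{\rm hor}/W\to k+1$. ∎

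### A.3. Proof of Theorem 2 (Curvature and differentiability)

**Step 1 (An exact remainder).** Direct calculation gives

$$\Psi_c(u,\hat u):=g_c(\hat u)+g_c'(\hat u)(u-\hat u)-g_c(u)=\frac{(e^c-1)\,g_c'(\hat u)\,(u-\hat u)^2}{1+(e^c-1)u}.$$

Let $E$ be the set of pairs on which $\mathbf 1(d_m>0)\ne\mathbf 1(d_{\hat m}>0)$. Then $(d_m)_+=d_m\mathbf 1(d_{\hat m}>0)+|d_m|\mathbf 1_E$. Substituting in (2) yields

$$\Phi_\theta(m)=\int a\,dw+\int g_+(m)\,d\nu^+_{\hat m}-\int g_-(m)\,d\nu^-_{\hat m}-\int_E|d_m|\,d\pi.$$

The same identity at $m=\hat m$ has no last term. Hence

$$\operatorname{Rem}_\theta=\int\Psi_{\eta+\gamma}(m,\hat m)\,d\nu^+_{\hat m}-\int\Psi_{\eta-\gamma}(m,\hat m)\,d\nu^-_{\hat m}+\int_E|d_m|\,d\pi.\tag{9}$$

The factor $(e^c-1)/\{1+(e^c-1)u\}$ has the sign of $c$ and absolute value at least $1-e^{-|c|}$. The measures $\nu^+_{\hat m}$ and $\nu^-_{\hat m}$ are mutually singular. Since $\eta-\gamma\le0\le\eta+\gamma$ in part (i), that part follows.

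Write $\epsilon=\|\hat m-m\|_w$. For $\pi$-almost every pair in $E$,

$$|d_m|+|d_{\hat m}|=|d_m-d_{\hat m}|\le2e^\Gamma\epsilon.$$

Equation (9) and the definition of $\mu_\theta$ therefore give

$$|\operatorname{Rem}_\theta|\le C\epsilon\{\epsilon+\pi(E)\},\qquad\|\mu_\theta(\hat m)-\mu_\theta(m)\|_{\rm TV}\le C\{\epsilon+\pi(E)\}.\tag{10}$$

**Step 2 (Nested excursions).** Fix $v$. At each level, at most one excursion satisfies $s<v\le t$. Let $(s,t)$ and $(s',t')$ be such excursions at levels $y<y'$. By (6), $s'\le s<t\le t'$, and

$$h(s')\ge y',\qquad h(s+)\le y,\qquad h(t)\le y,\qquad h(t'+)\ge y'.$$

It follows that

$$y'-y\le-\sigma([s',s])\le2w([s',s]),\qquad y'-y\le\sigma([t,t'])\le2w([t,t']).$$

The two closed intervals are disjoint. If $w$ has at most one atom, one of them, say $J$, contains no atom, and so

$$y'-y\le2w^\circ(J).\tag{11}$$

Also,

$$d_m(s,t)-d_m(s',t')\ge e^{-\Gamma}\big[\{m(s')-m(s)\}+\{m(t)-m(t')\}\big].\tag{12}$$

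**Step 3 (Part (ii)).** Suppose $m$ is strictly decreasing. By (11), $J$ has positive length, so the right side of (12) is positive. For each $v$, at most one level therefore has an excursion with $s<v\le t$ and $d_m=0$. Every excursion straddles a rational $v$, so $\pi\{d_m=0\}=0$.

Consequently $\pi(E)\le\pi\{|d_m|\le2e^\Gamma\epsilon\}\to0$ as $\epsilon\to0$. By (10),

$$\Phi_\theta(\hat m)-\Phi_\theta(m)-\int(\hat m-m)\,d\mu_\theta(m)=\operatorname{Rem}_\theta+\int(\hat m-m)\,d\{\mu_\theta(\hat m)-\mu_\theta(m)\}=o(\epsilon).$$

Now suppose that $m$ satisfies (3). Then (11) and (12) imply

$$y'-y\le2Me^\Gamma\{d_m(s,t)-d_m(s',t')\}.$$

The levels whose excursion straddles $v$ and has $|d_m|\le\lambda$ thus have Lebesgue measure at most $4Me^\Gamma\lambda$. The marginal bounds on $\pi$ show that almost every pair straddles one of the crossing points $v_1,\dots,v_k$. Therefore

$$\pi\{|d_m|\le\lambda\}\le4kMe^\Gamma\lambda,\qquad\pi(E)\le8kMe^{2\Gamma}\epsilon.$$

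If instead $\hat m$ satisfies (3), use $d_{\hat m}$ in this argument. In both cases, (10) gives the stated bounds.

**Step 4 (Part (iii)).** Take one profile and atoms $s_0<t_0$ of $w$. Choose $\ell>0$ with $s_0+\ell<t_0$ and $w((s_0,s_0+\ell))<w\{t_0\}$. For small $\beta>0$, let $b=\beta$ on $[s_0,s_0+\ell)$, $b=-\beta$ on $[t_0,\tau]$, and $b=0$ elsewhere. Every level between $h(s_0+)$ and $\min\{0,h(t_0+)\}$ has the excursion $(s_0,t_0)$. This interval of levels has positive length, so $\pi\{(s_0,t_0)\}>0$.

Let $m_\lambda(t)=1/(1+t^\lambda)$ and $\lambda_0=2\gamma/\log(t_0/s_0)$. At $\lambda_0$, the function $\lambda\mapsto d_{m_\lambda}(s_0,t_0)$ vanishes and has a nonzero derivative. The derivatives $\partial_\lambda m_\lambda(t)$ are uniformly bounded near $\lambda_0$. By dominated convergence in (2), the right derivative of $U_\theta$ at $\lambda_0$ minus its left derivative equals

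$$-\int_{\{d_{m_{\lambda_0}}=0\}}\big|\partial_\lambda d_{m_\lambda}\big|_{\lambda=\lambda_0}\,d\pi<0.\qquad∎$$

### A.4. Proof of Theorem 3 (Valid and efficient simultaneous inference)

We condition on the training sample. By passing to almost surely convergent subsequences, we may treat the nuisance estimates as deterministic sequences satisfying the hypotheses. Bounded convergence then removes the conditioning. Expectations of suprema are outer expectations where necessary. Statements about $U_\theta$ apply to $-L_\theta$ after exchanging the predictors.

**Step 1 (Conditional bias).** Independent censoring and the product rule $d(V/\hat V)=dV/\hat V+V(\cdot-)\,d(1/\hat V)$ give

$$E_S(\hat Y_t\mid H)=\hat V(t)\Big\{1+\int_{(0,t]}\frac G{\hat G}\,d\frac V{\hat V}\Big\}=V(t)+\hat V(t)\int_{(0,t]}\Big(\frac G{\hat G}-1\Big)d\frac V{\hat V}.$$

We have $E_S\{V(t\mid H)\mid Z\}=m_S(t,Z)$ and $\|\hat\mu_\theta\|_{\rm TV}\le2e^\Gamma$. Hence, uniformly in $\theta$,

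$$E\hat U_\theta-U_\theta=E_T\operatorname{Rem}_\theta+E_S\Big\{(\hat r-r)\int(m_S-\hat m)\,d\hat\mu_\theta\Big\}+O(e_G).\tag{13}$$

The middle term is $O(e_re_m)$. Under (i)(a), Theorem 2(i) makes the first term nonnegative, so the bias is bounded below by $-o(n^{-1/2})$.

Under (i)(b), let $\kappa=1-\exp\{-\inf_\Theta(\gamma-|\eta|)\}>0$. Use

$$|\hat r-r|\,|m_S-\hat m|\le\frac\kappa2\,r\,(m_S-\hat m)^2+\frac{(\hat r-r)^2}{2\kappa r}.$$

Theorem 2(i) then bounds (13) below by $\kappa D/2-C(\chi^2/\kappa+e_G)$, which is again at least $-o(n^{-1/2})$.

Under (ii), Theorem 2(ii) bounds the absolute bias by $C(e_m^2+e_re_m+e_G)=o(n^{-1/2})$.

**Step 2 (Bracketing).** By (A2), the functions $\hat f^p_j$ are uniformly bounded. Since $g_c\circ g_{c'}=g_{c+c'}$, the inequality $d_{\hat m}(s,t)>0$ is equivalent to $g_{2\gamma}\{\hat m(t)\}>\hat m(s)$. The set of such pairs does not depend on $\eta$ and increases with $\gamma$. Let $N_Z(\gamma)\in[0,2]$ be its $\pi_Z$-mass. Both $g_c$ and $g_c'$ are uniformly Lipschitz in $c$, so

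$$|\hat f^p_\theta-\hat f^p_{\theta'}|\le C\{|\theta-\theta'|+|N_Z(\gamma)-N_Z(\gamma')|\}.$$

Partition the range of $\gamma$ into $O(\delta^{-2})$ points and open intervals. Choose each interval to have length at most $\delta$, with $E_SN_Z+E_TN_Z$ increasing by at most $\delta^2$ across it. Divide the range of $\eta$ into intervals of length $\delta$. We obtain $O(\delta^{-3})$ cells. Within each, the oscillation of $\hat f^p_j$ is bounded by a function of $L_2(P_p)$-norm at most $C\delta$. The constants do not depend on the nuisance estimates.

We use the following maximal inequality (van der Vaart, 1998, Lemma 19.36). For a class bounded by $C$, with $L_2$-norms below $\delta$ and bracketing integral $J(\delta)$, the expected supremum of the empirical process is at most a constant times

$$J(\delta)\{1+CJ(\delta)/(\delta^2\sqrt n)\}.$$

For our classes, their differences, their squares and their products with random signs, $J(\delta)\le C\delta\sqrt{\log(1/\delta)}$ for small $\delta$.

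**Step 3 (Calibration).** Let $X_j$ be the estimator minus its conditional mean, divided by $s_j$. Let $X_j^*$ be the multiplier sum divided by $s_j$. By Step 2 and (A3), $\sup_j|X_j|$ and $\sup_j|X_j^*|$ have bounded expectations, and $\sup_j|\hat s_j/s_j-1|\to0$ in probability.

Choose one representative from each cell at scale $\delta$. Within a cell, $\sqrt n\,s_j$ varies by at most $C\delta$. Replacing either supremum by the maximum over representatives therefore changes it by at most $C\delta\sqrt{\log(1/\delta)}+o(1)$ in mean.

Fix $\delta$. Any subsequence has a further subsequence along which the number of representatives is constant and their correlation matrix converges. By the Lindeberg theorem, these coordinates of $X$, and conditionally those of $X^*$, have the same Gaussian limit. Let $F_\delta$ be the distribution function of its largest absolute coordinate.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) implies that the largest absolute value of $N$ jointly Gaussian standard normal variables lies in any interval of length $\ell$ with probability at most $C\ell\sqrt{\log(2N)}$. Take $\ell=\sqrt\delta$ and apply Markov's inequality to the approximation errors. For any sequence $M_n=\sup_j|X_j|s_j/\hat s_j+o_p(1)$, we obtain

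$$\limsup_n\sup_y|P(M_n\le y)-F_\delta(y)|\le\beta_\delta,\qquad\limsup_nE\sup_y|P^*(M^*\le y)-F_\delta(y)|\le\beta_\delta,$$

where $\beta_\delta=C\sqrt{\delta\log(1/\delta)}$.

Outside an event of probability at most $\sqrt{\beta_\delta}+o(1)$, the value $\hat c$ thus lies between the quantiles of $F_\delta$ of orders $1-\alpha\pm2\sqrt{\beta_\delta}$. Letting $\delta\to0$ proves

$$P(M_n\le\hat c)\to1-\alpha.\tag{14}$$

The one-sided bias bounds of Step 1 can be absorbed into the $o_p(1)$ term of $M_n$, which proves (i). The two-sided bias bound gives the coverage claim in (ii). The claim about the envelope's distance from the sharp set follows from $\hat c=O_p(1)$ and $\sup_j\hat s_j=O(n^{-1/2})$.

**Step 4 (Asymptotic linearity).** Let $Y_t^0$ denote $\hat Y_t$ at the true nuisances. The functions $1/V$, $1/G$ and their estimates are bounded and monotone. Integration by parts gives

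$$\sup_t|\hat Y_t-Y_t^0|\le C\sup_t(|\hat V-V|+|\hat G-G|).$$

Combine this with Theorem 2(ii) and $r\le B_0$. It follows that $\sup_j\|\hat f^p_j-f^p_j\|_{L_2(P_p)}\to0$ for both populations. Step 2 then yields

$$\sup_j|(\mathbb P_p-P_p)(\hat f^p_j-f^p_j)|=o_p(n^{-1/2}).$$

Together with Step 1, this proves (5).

**Step 5 (Efficiency).** Consider the observed-data laws $dP_{p,\lambda}=(1+\lambda\varphi_p)\,dP_p$, for bounded mean-zero scores $\varphi_S$ and $\varphi_T$. Each perturbed source law has a representation with independent censoring (Tsiatis, 1975).

On $[0,\tau]$, the conditional event hazard is multiplied by $1+O(\lambda)$. By (A2), $V_\lambda/V$ then has total variation $O(\lambda)$. The functions $G_\lambda$, $m_{S,\lambda}$ and $r_\lambda$ differ uniformly from their unperturbed values by $O(\lambda)$.

Apply (13) under the perturbed laws, using the unperturbed nuisances as estimates. Theorem 2(ii) applies because the unperturbed curve satisfies (3). Every term on the right of (13) is $O(\lambda^2)$, so

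$$U_\theta(P_\lambda)-U_\theta(P)=\lambda\{E_T(\varphi_Tf^T_\theta)+E_S(\varphi_Sf^S_\theta)\}+O(\lambda^2).$$

Bounded mean-zero scores are dense in the mean-zero part of $L_2(P_p)$. Hence the centered $f^T_\theta$ and $f_\theta^S$ are the efficient influence functions. ∎
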